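\documentclass[12pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Max-min linear programs of bounded growth]
{The local approximability threshold of max-min linear programs
of bounded growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A max-min LP asks for $x\ge0$ that maximises $\min_k c_kx$ subject to
$a_ix\le1$ for all $i$, where the rows $a_i$ and $c_k$ are nonnegative
and have at most $\Delta_I$ and $\Delta_K$ nonzero entries. Flor\'een,
Kaski, Musto and Suomela gave a local $\lambda^2$-approximation for
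networks in which large neighbourhoods grow by a factor of at most
$\lambda=1+\delta$ per hop. The best lower bound has been $1+\delta/2$,
for $\delta<1/10$. We close the gap: for every $\lambda>1$, each ratio
below $\lambda^2$ requires a logarithmic horizon on some bounded-degree
family of such networks. For fixed $\Delta_I$ and $\Delta_K$, on the
other hand, we give a local algorithm whose ratio is strictly below
$\lambda^2$, under a weaker growth assumption. Finally, without any
growth assumption, we show that the horizon needed to come within
$\eps$ of the threshold $\Delta_I(1-1/\Delta_K)$ is
$\Theta(\log(1/\eps))$ unless $\Delta_I=\Delta_K=2$. The previous upper
bound for general instances was $O(1/\eps)$.
\end{abstract}

\maketitle

\section{Introduction}

We ask how well a network can share its resources when every decision
is based on nearby information, and how the answer depends on the rate
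at which neighbourhoods grow. The problem and the model are those of
Flor\'een, Kaski, Musto and Suomela~\cite{FKMS}.

\subsection{Max-min packing problem}

An instance has finite nonempty sets of \emph{agents} $V$,
\emph{resources} $I$ and \emph{parties} $K$, and coefficients
$a_{iv},c_{kv}\ge0$. Write $a_ix=\sum_v a_{iv}x_v$ and
$c_kx=\sum_v c_{kv}x_v$; the latter is the \emph{benefit} of $k$. The
task is to
\begin{equation}\label{eq:lp}
  \text{maximise }\ \omega=\min_{k\in K}c_kx
  \quad\text{subject to }\ a_ix\le1\ \ (i\in I),\quad x\ge0 .
\end{equation}
The optimum is denoted by $\omega^*$. Put $V_i=\{v:a_{iv}>0\}$,
$V_k=\{v:c_{kv}>0\}$, $I_v=\{i:a_{iv}>0\}$ and $K_v=\{k:c_{kv}>0\}$.
The first three kinds of sets are nonempty. Within a family of
instances, all four have bounded size; in particular,
$|V_i|\le\Delta_I$ and $|V_k|\le\Delta_K$ for constants
$\Delta_I,\Delta_K\ge2$.

An instance is \emph{bipartite} if $|I_v|=|K_v|=1$ for all $v$. We
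describe such an instance by a bipartite graph on $I\cup K$ whose edges
are the agents.

\subsection{Local setting}

Agents communicate in the hypergraph $\cH$ on $V$ with the hyperedges
$V_i$ and $V_k$. We write $\dist$ for the distance in $\cH$, and
$B(v,s)$ for the ball of radius $s$ around $v$. The input of $v$
consists of its unique identifier, the identifiers of its neighbours,
the sets $I_v$ and $K_v$, and its own coefficients. An algorithm has
\emph{horizon} $r$ if $x_v$ is a function of the inputs in $B(v,r)$. It
is \emph{local} if $r$ is a constant. It has \emph{approximation ratio}
$\alpha$ on a family if, on every instance of the family, its output is
feasible and satisfies $\omega\ge\omega^*/\alpha$.

\subsection{Growth}

As in~\cite{FKMS}, let
\[
  \gamma(s)=\max_{v\in V}\frac{|B(v,s+1)|}{|B(v,s)|}.
\]
A family has \emph{relative growth} $\lambda$ if there is an $R$ such
that its instances satisfy $\gamma(s)\le\lambda$ for all $s\ge R$. It
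has \emph{volume growth} $\lambda$ if there is a $C$ such that its
instances satisfy $|B(v,s)|\le C\lambda^s$ for all $v$ and $s$. Since
degrees are bounded, the first condition implies the second.

\subsection{Contributions}

The ratio $\lambda^2$ can be achieved locally on every family of
relative growth $\lambda$ \cite[Theorem~3]{FKMS}. Our main result,
proved in Section~\ref{sec:inapprox}, is that for every $\lambda>1$
this is the smallest ratio with that property. The lower bound holds
under the restrictions of the inapproximability theorem
\cite[Theorem~1]{FKMS}: the instances are bipartite and
$a_{iv}\in\{0,1\}$.

In Section~\ref{sec:approx} we show that, for given $\Delta_I$ and
$\Delta_K$, volume growth $\lambda$ suffices for the ratio
$\Phi(\lambda^2)+\eps$, where
\begin{equation}\label{eq:phi}
  \Phi(g)=\min\Bigl\{\frac{\Delta_I\,g}{g+\Delta_I-1},\
                     \frac{1+(\Delta_K-1)g}{\Delta_K}\Bigr\}.
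\end{equation}
We have $\Phi(g)<g$ for all $g>1$. Thus $\lambda^2$ can be beaten on
each individual family, and the degrees in our lower bound must increase
as the ratio approaches $\lambda^2$.

In Section~\ref{sec:horizon} we drop the growth assumption and
determine, up to a constant factor, the horizon needed for the ratio
$\Delta_I(1-1/\Delta_K)+\eps$.

\section{Applications}

Problem~\eqref{eq:lp} models fair data gathering in a sensor network,
with radio links as agents, batteries as resources and monitored areas
as parties~\cite{FKMS}. Volume growth is a convenient assumption there,
because it is preserved when links fail. A bound on $\gamma(s)$ compares
two balls, and failures may shrink the smaller ball more than the larger
one. By Section~\ref{sec:approx}, any subexponential upper bound on the
sizes of balls gives a local approximation scheme, and the same scheme
works in every subnetwork.

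\section{Related work}

The safe algorithm of Papadimitriou and Yannakakis~\cite{PY} has ratio
$\Delta_I$ for~\eqref{eq:lp}. Flor\'een et al.~\cite{FKMS} prove the
lower bound $\Delta_I/2+1/2-1/(2\Delta_K-2)$. Flor\'een, Hassinen, Kaski
and Suomela~\cite{FHKS} raise it to $\Delta_I(1-1/\Delta_K)$ and match
it, up to any $\eps>0$, on bipartite instances. Flor\'een, Kaasinen,
Kaski and Suomela~\cite{FKKS} match it on all instances, with horizon
$O(1/\eps)$. The journal article~\cite{journal} presents this threshold.

For relative growth $1+\delta$, the upper bound of~\cite{FKMS} is
$1+2\delta+\delta^2$. The result closest to ours is
\cite[Theorem~3]{FHKS}, which excludes ratios below $1+\delta/2$ when
$\delta<1/10$ and $\Delta_I,\Delta_K\ge3$. We are not aware of a later
improvement of either bound. That lower bound uses a high-girth graph
with subdivided edges and compares an instance with a truncation of it.
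We keep both ideas, but build the instance inside a large Cartesian
power of the subdivided graph. Kuhn, Moscibroda and
Wattenhofer~\cite{KMW} used high girth earlier for packing and covering
LPs.

Our algorithms solve local LPs, as in~\cite{FKMS,KMW}. Weights that
decay exponentially with distance are familiar from low-diameter
decompositions~\cite{LS,MPX}. Giving an agent one value per party and
keeping the largest is an idea from~\cite{FKKS}. The recursion in
Section~\ref{sec:horizon} also adapts one from that paper.

\section{Inapproximability}\label{sec:inapprox}

\begin{theorem}\label{thm:lower}
Let $\lambda>1$ and $1\le\alpha<\lambda^2$. There are constants $\Delta$
and $R$ such that no local algorithm has approximation ratio $\alpha$ on
the instances of~\eqref{eq:lp} with $|V_i|,|V_k|\le\Delta$ and
$\gamma(s)\le\lambda$ for all $s\ge R$. This remains true for bipartite
instances with $a_{iv}\in\{0,1\}$ and $c_{kv}\in\{0,1,\dots,\Delta\}$.
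\end{theorem}

\subsection{Proof outline}

Suppose that an algorithm $\cA$ with horizon $r\ge1$ has ratio $\alpha$.
We construct an instance $\cS$ whose parties and resources are
placements of tokens on a slowly branching graph, and whose agents are
moves of single tokens. We attach auxiliary trees to make the growth
smooth. A counting argument shows that $\cA$ gives little benefit to
some party $k_0$. We then cut out a neighbourhood $\cS'$ of $k_0$. In
$\cS'$ each token is confined to a tree, and orienting these trees
yields a solution that is better by a factor close to $\lambda^2$. The
agents of $k_0$ cannot tell $\cS'$ from $\cS$.

Fix real numbers $\sqrt\alpha<\theta<\mu<\beta<\lambda$. Choose an
integer $L\ge2$ so large that
\begin{equation}\label{eq:L}
  \Bigl(\frac{L}{L+1}\Bigr)^2\theta^2>\alpha
  \qquad\text{and}\qquad d:=\lfloor\theta^{2L}\rfloor\ge2 ,
\end{equation}
and put
\[
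  M=L(d+1)^{1/L}\ge L\theta^2,\qquad
  N=\lceil 2LM^L\rceil,\qquad n=(L+1)N .
\]
In this section a \emph{constant} may depend on these parameters, but
not on~$r$.

\subsection{Construction of $\cS$}

Let $Q$ be a $(d+1)$-regular graph with girth at least $4r+6$ and
$2^{O(r)}$ vertices; such graphs exist by a theorem of Erd\H{o}s and
Sachs~\cite{ES}. Replace each edge of $Q$ by a path of length $2L$ to
obtain $G$. The \emph{level} of a vertex of $G$ is its distance to the
nearest midpoint of such a path, so the vertices of $Q$ have level $L$.
For $0\le t<L$, a vertex of level $t$ has $e_t$ neighbours of level
$t+1$, and a vertex of level $t+1$ has $w_t$ neighbours of level $t$,
where
\[
  (e_0,\dots,e_{L-1})=(2,1,\dots,1),\qquad
  (w_0,\dots,w_{L-1})=(1,\dots,1,d+1).
\]

A \emph{configuration} places $n$ labelled tokens on vertices of $G$;
tokens may share a vertex. A \emph{move} slides one token along one
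edge. Let $K_0$ be the set of configurations with exactly $N$ tokens on
every level. For $0\le t<L$, let $J_t$ be the set of configurations with
$N-1$ tokens on level $t$, $N+1$ tokens on level $t+1$, and $N$ tokens
on every other level.

Define a bipartite graph $\Gamma$ with parties $K_0$ and resources
$J_0\cup\dots\cup J_{L-1}$. Join $k\in K_0$ to $i\in J_t$ if a move from
level $t$ to level $t+1$ turns $k$ into $i$. This edge is an agent $v$
of \emph{type} $t$, with $a_{iv}=1$ and $c_{kv}=w_t$. Each party has
$e_tN$ agents of type $t$. Each $i\in J_t$ has $w_t(N+1)$ agents, all of
type $t$. Hence
\begin{equation}\label{eq:count}
  w_t\,|J_t|=\frac{N}{N+1}\,e_t\,|K_0| .
\end{equation}

Next we define the auxiliary trees. Make the nonnegative integers into a
tree with root $0$ by letting $\lfloor y/\beta\rfloor$ be the parent of
$y\ge1$. The children of the nodes in an interval $[y,y+\ell)$, where
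$y,\ell\ge1$, form the interval
$[\lceil\beta y\rceil,\lceil\beta(y+\ell)\rceil)$. Its length $\ell'$
differs from $\beta\ell$ by less than $1$, so
\begin{equation}\label{eq:interval}
  \ell\le\ell'<\beta\ell+1 .
\end{equation}
Every node, including the root, has between $1$ and $\lceil\beta\rceil$
children. The nodes of depth at most $s$ form an interval $[0,b(s))$,
where
\begin{equation}\label{eq:b}
  b(0)=1,\qquad b(s+1)=\lceil\beta\,b(s)\rceil .
\end{equation}

Let $h$ be the least odd positive integer such that $\mu^h$ is at least
the total number of edges and resources of $\Gamma$. A \emph{tail} is a
copy of the nodes of depth at most $h$, each of which is a new agent. A
node of even depth and its children form a party, with all coefficients
$\lceil M\rceil$. A node of odd depth and its children in the tail, if
any, form a resource, with all coefficients $1$.

To \emph{pad} a subgraph of $\Gamma$, take one tail for each of its
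resources $i$, and add the root of that tail to $V_i$ with coefficient
$1$. Let $\cS$ be the padded version of $\Gamma$. Padded instances are
bipartite, and their hyperedge sizes and coefficients are bounded by a
constant $\Delta$.

\subsection{The growth of padded instances}

The following lemma places both of our instances in the family of
Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:growth}
There is a constant $R$ such that the padded version of any subgraph of
$\Gamma$ without isolated vertices satisfies $\gamma(s)\le\lambda$ for
all $s\ge R$.
\end{lemma}

\begin{proof}
Let $\eta=(\lambda-\beta)/3$. Call the edges of the subgraph and the
roots of the tails \emph{core agents}, and let $B_0(v,s)$ be the set of
core agents in $B(v,s)$. A path can enter or leave a tail only at its
root.

\emph{Step 1: the core.} After its first step, a non-backtracking walk
in $G$ has a choice only at vertices of $Q$, and these occur $2L$ steps
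apart. So at most $(d+1)d^{1+s/(2L)}\le(d+1)^2\theta^s$ vertices of $G$
are at distance exactly $s$ from a given vertex. Summing over the
displacements of the $n$ tokens, at most $(s+1)^n(d+1)^{2n}\theta^s$
configurations are within $s$ moves of a given one. If $v$ is a core
agent, every member of $B_0(v,s)$ lies in the hyperedge of a
configuration within $s$ moves of the resource of $v$. Since
$\theta<\mu$, and there are at most $\mu^h$ core agents, there is a
constant $C_0$ such that
\begin{equation}\label{eq:core}
  |B_0(v,s)|\le C_0\,\mu^{\min\{s,h\}}
  \qquad\text{for all core agents $v$ and all $s\ge0$.}
\end{equation}

\emph{Step 2: a subtree of a tail.} Let $y$ be a non-root node of a
tail. Let $\ell_j$ be the number of its descendants exactly $j$
generations below it, and let $b_y(s)=\ell_0+\dots+\ell_s$. We claim
that, for a constant $s_0$,
\begin{equation}\label{eq:subtree}
  b_y(s+1)\le(\beta+\eta)\,b_y(s)\qquad\text{for all }s\ge s_0 .
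\end{equation}
This is trivial if $\ell_{s+1}=0$. Otherwise \eqref{eq:interval} gives
$1\le\ell_j\le\ell_{j+1}<\beta\ell_j+1$ for $j\le s$. Thus
$\ell_{j+1}\le(\beta+\eta/2)\ell_j$, unless both $\ell_j<2/\eta$ and
$\ell_{j+1}>\ell_j$. There are at most $2/\eta$ such exceptional
indices. Therefore $b_y(s+1)\le(\beta+\eta/2)b_y(s)+1+2/\eta$, and
\eqref{eq:subtree} follows because $b_y(s)\ge s+1$.

\emph{Step 3: a whole tail.} Let $v$ be a non-root node of a tail $X$.
Partition $X$ into the following pieces: the proper ancestors of $v$, as
singletons; the subtree of $v$; and the subtrees of the siblings of $v$
and of the siblings of its ancestors. The \emph{offset} of a piece is
the distance from $v$ to its top node. At most $\lceil\beta\rceil$
pieces have any given offset. A piece with offset $o\le s$ meets
$B(v,s)$ in its nodes at most $s-o$ generations below the top.

Increase the radius from $s$ to $s+1$. By \eqref{eq:subtree}, the
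contribution of a piece with $o\le s-s_0$ grows by a factor of at most
$\beta+\eta$. Pieces with $o>s+1$ contribute nothing. A bounded number
of pieces remain, and each contributes at most $s_0+1$ generations.
Hence, for a constant $C_1$,
\begin{equation}\label{eq:tail}
  |B(v,s+1)\cap X|\le(\beta+\eta)\,|B(v,s)\cap X|+C_1 .
\end{equation}

\emph{Step 4: an arbitrary ball.} If $v$ is a core agent, let $v^*=v$
and $X=\emptyset$. Otherwise let $X$ be the tail containing $v$, and let
$v^*$ be its root. Put $s'=s-\dist(v,v^*)$. Partition $V\setminus X$
into one piece for each core agent $u\notin X$: the tail of $u$ if $u$
is a root, and $\{u\}$ otherwise. By \eqref{eq:b}, a piece with $z$
agents in $B(v,s)$ has at most $\beta z+1$ agents in $B(v,s+1)$. It has
none unless $u\in B_0(v^*,s'+1)$. With \eqref{eq:tail}, this gives
\[
  |B(v,s+1)|\le(\beta+\eta)\,|B(v,s)|+C_1+|B_0(v^*,s'+1)| .
\]
If $s'\le0$, the last term is bounded by a constant. If $s'\ge1$, let
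$j=\min\{s'-1,h\}$. Some root is within distance $1$ of $v^*$, so
$|B(v,s)|\ge b(j)\ge\beta^j$. By \eqref{eq:core} and $\mu<\beta$, the
last term is then at most $C_0\mu^{j+2}\le\eta\beta^j+C_2$ for a
constant $C_2$. In both cases
\[
  |B(v,s+1)|\le(\beta+2\eta)\,|B(v,s)|+C_3
\]
for a constant $C_3$. Finally, either $B(v,s+1)=B(v,s)$ or
$|B(v,s)|>s$. As $\lambda=\beta+3\eta$, we can take
$R=\lceil C_3/\eta\rceil$.
\end{proof}

\subsection{Construction of $\cS'$}\label{ssec:trunc}

By Lemma~\ref{lem:growth}, the output $x$ of $\cA$ on $\cS$ is feasible.
Group the agents of $\Gamma$ by their resources and use \eqref{eq:count}
to get
\[
  \sum_{k\in K_0}c_kx\le\sum_{t=0}^{L-1}w_t|J_t|
  <|K_0|\sum_{t=0}^{L-1}e_t=(L+1)\,|K_0| .
\]
Hence some $k_0\in K_0$ satisfies
\begin{equation}\label{eq:poor}
  c_{k_0}x<L+1 .
\end{equation}

For $m\ge1$, let the \emph{truncation} $\Gamma[k_0,m]$ consist of the
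edges incident to the parties within distance $2m$ of $k_0$ in $\Gamma$,
together with their endpoints. Every vertex within distance $2m$ of
$k_0$ keeps all its edges. An agent within distance $r$ of $V_{k_0}$ in
$\cH$ has both endpoints within distance $r+1$ of $k_0$ in $\Gamma$. So,
if $r<2m$, the truncation does not change what the agents of $k_0$ see
within horizon $r$.

Let $\Gamma'=\Gamma[k_0,r]$, and let $\cS'$ be its padded version, with
all identifiers inherited from $\cS$. The resources of $\Gamma'$ keep
their tails. Thus the agents of $k_0$ have the same radius-$r$ views in
$\cS$ and $\cS'$.

\subsection{The structure of $\cS'$}

Every configuration in $\Gamma'$ is within $2r+1$ moves of $k_0$. For
each token, consider the ball of radius $2r+2$ in $G$ around its
position in $k_0$. By the girth assumption, this ball induces a tree.
Since $G$ has minimum degree $2$, the ball contains a vertex at distance
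exactly $2r+2$ from its centre. Orient the tree away from that vertex.
Each token now has its own orientation. Wherever the token stands in a
configuration of $\Gamma'$, all incident edges of $G$ are oriented, and
exactly one of them is incoming.

Call a token \emph{rising} in a configuration if it is on level $0$, or
if its incoming edge comes from the level below. Every token on level
$L$ is rising. A token on a level $t<L$ has exactly one outgoing edge to
level $t+1$ if it is rising, and none otherwise. Call an agent $\{k,i\}$
of $\Gamma'$ \emph{active} if the move from $k$ to $i$ follows the
orientation of the token that is moved.

Fix a party $k$ of $\Gamma'$, and let $q_t$ be its number of rising
tokens on level $t$. Then
\begin{equation}\label{eq:ends}
  q_0=q_L=N ,
\end{equation}
and $k$ has exactly $q_t$ active agents of type $t$.

Let $\{k,i\}$ be one of them. The token that was moved is rising in $i$,
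so $i$ has $q_{t+1}+1$ rising tokens on level $t+1$. Every active agent
of $i$ is obtained by moving one of these tokens back along its unique
incoming edge. Hence $i$ has at most $q_{t+1}+1$ active agents.

\subsection{A feasible solution of $\cS'$}

Define $\hat x$ as follows. Each resource of $\Gamma'$ that has active
agents divides one unit equally among them. Tail nodes of odd depth get
the value $1$. All other agents get $0$. This solution is feasible, and
every party in a tail has benefit at least $M$. A party $k$ of $\Gamma'$
has benefit at least
\[
  W=\sum_{t=0}^{L-1}w_t\,\frac{q_t}{q_{t+1}+1}.
\]

We claim that $W\ge ML/(L+1)$. We may assume that $W<M$. Then
$q_t/(q_{t+1}+1)<M$ for each $t<L$, so $q_{t+1}\ge q_t/M-1$. By
induction and the choice of $N$,
\[
  q_t\ge NM^{-t}-t\ge L\qquad(0\le t\le L).
\]
Thus $q_{t+1}+1\le q_{t+1}(L+1)/L$. The inequality of arithmetic and
geometric means now gives
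\[
  W\ge\frac{L}{L+1}\sum_{t=0}^{L-1}w_t\frac{q_t}{q_{t+1}}
   \ge\frac{L^2}{L+1}\Bigl((d+1)\frac{q_0}{q_L}\Bigr)^{1/L}
   \overset{\eqref{eq:ends}}{=}\frac{L}{L+1}\,M .
\]
Consequently, the optimum of $\cS'$ satisfies
\begin{equation}\label{eq:rich}
  \omega^*\ge\frac{L^2\theta^2}{L+1}
  \overset{\eqref{eq:L}}{>}\alpha\,(L+1).
\end{equation}

\subsection{The solution achieved by $\cA$ in $\cS'$}

By Lemma~\ref{lem:growth} and \eqref{eq:rich}, the algorithm must give
every party of $\cS'$ a benefit greater than $L+1$. But the agents of
$k_0$ choose the same values as in $\cS$, so \eqref{eq:poor} still
holds. This contradiction proves Theorem~\ref{thm:lower}.

\begin{corollary}
On the family of Theorem~\ref{thm:lower}, the ratio $\alpha$ requires
horizon $\Omega(\log|V|)$, even if $|V|$ is known to the agents. The
same holds for randomised algorithms that output a feasible solution
with $\mathbb{E}[\omega]\ge\omega^*/\alpha$.
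\end{corollary}

\begin{proof}
There are $|V(G)|^n=2^{O(r)}$ configurations. So $h=O(r)$, and both
instances have $2^{O(r)}$ agents. We can bring them to any common larger
size by adding isolated agents, each with a resource of its own
(coefficient $1$) and a party of its own (coefficient $\lceil M\rceil$).
For a randomised algorithm, apply the proof to the expected output. It
is determined by the local views, it is feasible, and its objective
value is at least $\mathbb{E}[\omega]$ by concavity.
\end{proof}

\section{Approximability}\label{sec:approx}

The constant $\Delta$ in Theorem~\ref{thm:lower} depends on $\alpha$.
The next theorem shows that this is unavoidable. Recall $\Phi$ from
\eqref{eq:phi}.

\begin{theorem}\label{thm:upper}
Fix $\Delta_I$, $\Delta_K$ and $\lambda\ge1$. For all $C\ge1$ and
$0<\eps\le1/2$, there is a local algorithm with horizon
$O(\eps^{-1}\log(C/\eps))$ that has approximation ratio
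$\Phi(\lambda^2)+\eps$ on the instances with $|B(v,s)|\le C\lambda^s$
for all $v$ and $s$. Its output is feasible on all instances.
\end{theorem}

\subsection{Algorithm}\label{ssec:alg}

Fix an integer $\rho\ge1$. For each agent $u$, let $x^u$ maximise
\[
  \omega^u=\min\{c_kx^u: V_k\subseteq B(u,\rho)\}
\]
over the feasible solutions of \eqref{eq:lp} that vanish outside
$B(u,\rho)$, with ties broken by a fixed rule. If the ball contains no
$V_k$, let $x^u=0$. The agent $u$ can compute $x^u$ with horizon
$\rho+1$. The restriction of an optimal solution to the ball is one of
the candidates, so
\begin{equation}\label{eq:local}
  c_kx^u\ge\omega^u\ge\omega^*
  \qquad\text{whenever }V_k\subseteq B(u,\rho).
\end{equation}

Fix $\nu>\lambda$ and put $g=\nu^2$. For $e\in I\cup K$, let
$f_e(u)=\nu^{-\dist(u,V_e)}$, with the value $0$ at infinite distance.
Let $p_e$ be the probability distribution on $V$ proportional to $f_e$.
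Let $\tilde p_e$ be $p_e$ conditioned on $\dist(u,V_e)<\rho$, and put
\[
  y^e=\sum_{u\in V}\tilde p_e(u)\,x^u .
\]
There are two output rules, one for each term of \eqref{eq:phi}:
\begin{align}
  x_v&=\frac{z_v}{\max\{1,\ \max_{i\in I_v}a_iz\}},
  \quad\text{where }z_v=\max_{k\in K_v}y^k_v; \label{eq:rule1}\\
  x_v&=\min_{i\in I_v}y^i_v . \label{eq:rule2}
\end{align}
Here $z_v=0$ if $K_v$ is empty. All agents use the rule whose term in
$\Phi(\lambda^2)$ is smaller, and the first rule in case of a tie. Both
rules have horizon $O(\rho)$.

\subsection{Weights}

We have $\sum_uf_e(u)\ge|V_e|$, and at most $|V_e|\,C\lambda^s$ agents
are at distance $s$ from $V_e$. Hence
\begin{equation}\label{eq:zeta}
  \sum_{u:\,\dist(u,V_e)\ge\rho}p_e(u)
  \le\zeta:=C\sum_{s\ge\rho}(\lambda/\nu)^s .
\end{equation}
We shall choose $\rho$ so that $\zeta$ is small. In particular,
$\tilde p_e\le p_e/(1-\zeta)$.

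If $V_e$ and $V_{e'}$ both meet some hyperedge, their distances from any
agent differ by at most $2$, and so $f_e\le gf_{e'}$. The following
lemma exploits this. Bounds of this kind are familiar from local
differential privacy, where randomised response is an extremal
case~\cite{KOV}.

\begin{lemma}\label{lem:overlap}
Let $f_1,\dots,f_t$ be nonzero nonnegative functions on $V$ with
$f_j\le gf_l$ for all $j,l$. Let $p_j=f_j/\sum_uf_j(u)$. Then
\[
  \sum_u\max_jp_j(u)\le\frac{tg}{g+t-1},\qquad
  \sum_u\min_jp_j(u)\ge\frac{t}{1+(t-1)g}.
\]
\end{lemma}

\begin{proof}
Partition $V$ into sets $A_1,\dots,A_t$ such that $p_j$ attains the
maximum on $A_j$. Let $m_j=\sum_{u\in A_j}f_j(u)$, and scale the
functions by a common factor so that $\sum_jm_j=1$. Then
$\sum_uf_j(u)\ge m_j+(1-m_j)/g$, and therefore
\[
  \sum_u\max_jp_j(u)\le\sum_j\frac{gm_j}{1+(g-1)m_j}.
\]
The summand is concave in $m_j$, so the sum is largest when all $m_j$
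equal $1/t$. This gives the first bound.

For the second bound, partition according to the minimum. The same
scaling is possible because the functions have a common support. Now
$\sum_uf_j(u)\le m_j+g(1-m_j)$, and so
\[
  \sum_u\min_jp_j(u)\ge\sum_j\frac{m_j}{g-(g-1)m_j}.
\]
This summand is convex on $[0,1]$, so the sum is smallest when all $m_j$
equal $1/t$.
\end{proof}

By repeating a function, we may also apply these bounds to fewer than
$t$ functions.

\subsection{Constraints}

Under rule \eqref{eq:rule1}, $a_ix\le a_iz/\max\{1,a_iz\}\le1$. Under
rule \eqref{eq:rule2}, $a_ix\le a_iy^i\le1$, because $y^i$ is a convex
combination of feasible solutions. Neither argument uses the growth
assumption.

\subsection{Benefit}

Consider rule \eqref{eq:rule1}. If $\tilde p_k(u)>0$, then
$V_k\subseteq B(u,\rho)$. So \eqref{eq:local} gives
$c_kz\ge c_ky^k\ge\omega^*$. It remains to bound the denominator. For
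each $v$ with $K_v\ne\emptyset$, let $k(v)$ attain the maximum that
defines $z_v$. Fix $i\in I$, and let $v$ range over such agents in
$V_i$; if there are none, then $a_iz=0$. The sets $V_{k(v)}$ all meet
$V_i$, and there are at most $\Delta_I$ of them. By the feasibility of
$x^u$ and Lemma~\ref{lem:overlap},
\[
  a_iz=\sum_u\sum_v\tilde p_{k(v)}(u)\,a_{iv}x^u_v
  \le\sum_u\max_v\tilde p_{k(v)}(u)
  \le\frac{1}{1-\zeta}\cdot\frac{\Delta_I\,g}{g+\Delta_I-1}.
\]
The right-hand side is at least $1$, so it bounds the approximation
ratio.

Consider rule \eqref{eq:rule2}, and let $i(v)$ attain the minimum. Fix
$k\in K$. Let $U$ be the set of agents $u$ with
$\dist(u,V_{i(v)})<\rho$ for all $v\in V_k$. For $u\in U$, we have
$V_k\subseteq B(u,\rho)$ and $\tilde p_{i(v)}(u)\ge p_{i(v)}(u)$.
Therefore
\begin{align*}
  c_kx&=\sum_u\sum_{v\in V_k}\tilde p_{i(v)}(u)\,c_{kv}x^u_v
  \overset{\eqref{eq:local}}{\ge}
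  \omega^*\sum_{u\in U}\min_{v\in V_k}p_{i(v)}(u)\\
  &\ge\omega^*\Bigl(\frac{\Delta_K}{1+(\Delta_K-1)g}-\Delta_K\zeta\Bigr),
\end{align*}
where the last step uses Lemma~\ref{lem:overlap} and \eqref{eq:zeta}.

Take $\nu=\lambda(1+\kappa\eps)$, and take the least $\rho$ for which
$\zeta\le\kappa\eps$. If $\kappa>0$ is small enough in terms of
$\lambda$, $\Delta_I$ and $\Delta_K$, the ratio is at most
$\Phi(\lambda^2)+\eps$, and $\rho=O(\eps^{-1}\log(C/\eps))$. This proves
Theorem~\ref{thm:upper}.

\section{Local horizon}\label{sec:horizon}

We now make no assumption on growth. In this section, let
$d=\Delta_I-1$ and $D=\Delta_K-1$, and define
\[
  \sigma_m=\sum_{j=0}^{m-1}(dD)^j,\qquad
  \tau_m=\frac{1}{1+\Delta_K\,d\,\sigma_m},\qquad
  \alpha_m=\frac{\Delta_I}{\Delta_K}\,(D+\tau_m).
\]
Here $\sigma_0=0$. Since $\sigma_{m+1}=1+dD\sigma_m$, we also have
$\alpha_m=\Delta_I\,\sigma_{m+1}\tau_m$.

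\begin{theorem}\label{thm:horizon}
For every $m\ge1$, there is an algorithm with horizon $O(m)$ and
approximation ratio $\alpha_m$ on all instances of \eqref{eq:lp}. No
algorithm with horizon less than $2m$ has a smaller ratio, even on
bipartite instances with $0/1$ coefficients. In particular, for fixed
$\Delta_I$ and $\Delta_K$, the least horizon that allows the ratio
$\Delta_I(1-1/\Delta_K)+\eps$ is $\Theta(\log(1/\eps))$ if $dD>1$, and
$\Theta(1/\eps)$ if $dD=1$.
\end{theorem}

For bipartite instances, the ratio $\alpha_m$ was obtained
in~\cite{FHKS}, and the lower bound below is the argument of that paper
in quantitative form. What is new is the algorithm for general
instances, which reduces the horizon of~\cite{FKKS} exponentially when
$dD>1$.

\subsection{Algorithm}

Compute $x^u$ and $\omega^u$ as in Section~\ref{ssec:alg}, with
$\rho=2m+2$. Give each party the target
$s_k=\min\{\omega^u:V_k\subseteq B(u,\rho)\}$, which is at least
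$\omega^*$. Starting from $\lo^0=0$, compute
$\hi^0,\lo^1,\hi^1,\dots,\lo^m,\hi^m$ by
\begin{align*}
  \hi^j_v&=\min_{i\in I_v}\frac{1}{a_{iv}}
     \Bigl(1-\sum_{w\in V_i\setminus\{v\}}a_{iw}\lo^j_w\Bigr),\\
  \lo^{j+1}_v&=\max\Bigl\{0,\ \max_{k\in K_v}\frac{1}{c_{kv}}
     \Bigl(s_k-\sum_{w\in V_k\setminus\{v\}}c_{kw}\hi^j_w\Bigr)\Bigr\},
\end{align*}
where $\lo^{j+1}_v=0$ if $K_v$ is empty. The output is
$z/(\Delta_I\sigma_{m+1})$, where
\begin{equation}\label{eq:z}
\begin{aligned}
  z&=\sum_{j=0}^{m}(dD)^{m-j}\bigl(\hi^j+d\,\lo^j\bigr)\\
   &=\hi^m+d\sum_{j=0}^{m-1}(dD)^{m-1-j}\bigl(\lo^{j+1}+D\,\hi^j\bigr).
\end{aligned}
\end{equation}
The horizon is $O(m)$.

\subsection{Constraints and benefit}

Each $x^u$ is feasible and meets the target of every party contained in
$B(u,\rho)$. Substituting this into the recursion shows, by induction in
the order of computation, that
\begin{align*}
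  \lo^j_v&\le x^u_v\quad\text{if }\dist(u,v)\le\rho-2j,\\
  \hi^j_v&\ge x^u_v\quad\text{if }\dist(u,v)\le\rho-2j-1 .
\end{align*}
So $0\le\lo^j\le x^u\le\hi^j$ on every hyperedge containing $u$, for all
$j\le m$. It follows that
\begin{equation}\label{eq:slack}
  \hi^j\ge0,\qquad a_i\lo^j\le1,\qquad c_k\hi^j\ge s_k .
\end{equation}

The recursion gives one inequality for each $v\in V_i$ and one for each
$v\in V_k$. Summing them yields
\[
  a_i\hi^j+(|V_i|-1)\,a_i\lo^j\le|V_i|,\qquad
  c_k\lo^{j+1}+(|V_k|-1)\,c_k\hi^j\ge|V_k|\,s_k .
\]
Add $\Delta_I-|V_i|$ and $\Delta_K-|V_k|$ copies of the corresponding
inequalities in \eqref{eq:slack} to obtain
\[
  a_i(\hi^j+d\,\lo^j)\le\Delta_I,\qquad
  c_k(\lo^{j+1}+D\,\hi^j)\ge\Delta_Ks_k .
\]
The first line of \eqref{eq:z} now gives $z\ge0$ and
$a_iz\le\Delta_I\sigma_{m+1}$, so the output is feasible. The second
line gives $c_kz\ge(1+\Delta_Kd\sigma_m)s_k\ge\omega^*/\tau_m$. Hence
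the ratio is $\Delta_I\sigma_{m+1}\tau_m=\alpha_m$.

\subsection{Tightness}

Take a finite bipartite graph $\Gamma$ of girth greater than $4m+2$ in
which resources have degree $\Delta_I$ and parties have degree
$\Delta_K$. Such graphs exist for all degrees and girths
\cite[Appendix~A.5]{FHKS}. Let all nonzero coefficients be $1$. In a
feasible solution the benefits sum to at most
$|I|=|K|\Delta_K/\Delta_I$. So any algorithm gives some party $k_0$ a
benefit of at most $\Delta_K/\Delta_I$. If its horizon is less than
$2m$, it does the same on the truncation $\Gamma[k_0,m]$ of
Section~\ref{ssec:trunc}.

The truncation is a tree of depth $2m+1$ rooted at $k_0$. For a party at
depth $2j$, give the value $1-d\tau_m\sigma_{m-j}\ge0$ to each edge
leading to a child. If $j\ge1$, give the value $\tau_m\sigma_{m-j+1}$ to
the edge leading to its parent. Every resource then has load $1$. The
root has benefit $\Delta_K(1-d\tau_m\sigma_m)=D+\tau_m$, and every other
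party has benefit
\[
  D+\tau_m(\sigma_{m-j+1}-dD\sigma_{m-j})=D+\tau_m .
\]
The ratio is therefore at least $\alpha_m$, which proves
Theorem~\ref{thm:horizon}.

The same instances, with parties of degree $j+1\le\Delta_K$, have volume
growth $\lambda=\sqrt{dj}$ when $dj>1$. They force a ratio above
$\Delta_Ij/(j+1)$, which is the first term of $\Phi(\lambda^2)$. For
these values of $\lambda$, Theorem~\ref{thm:upper} is thus optimal even
with $\Delta_I$ and $\Delta_K$ fixed. We leave open the exact threshold
for fixed degrees and arbitrary $\lambda$.

\end{document}
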